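# From Equal Opportunity to Equalized Odds: Sharp Stability of the Multi-Class ROC Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

With $k$ classes, equal opportunity asks the groups to share the diagonal of the confusion matrix, while equalized odds asks them to share all $k^2$ entries. We show that the price of the weaker criterion controls the price of the stronger one. Suppose that the number of groups is fixed and that equal opportunity costs at most $\epsilon$ in true positive rate at every operating point. Then equalized odds can be met at every operating point with disparity and loss of order $\sqrt{\epsilon\log k}$, up to logarithms of this quantity. No assumption is made on the distributions, and both the square root and the factor $\log k$ are necessary. We also find the exact order to which the diagonal determines every other decision problem: for $k\ge3$, the worst-case Le Cam distance between the groups is $\Theta_k((\epsilon\log\frac1\epsilon)^{1/(k-1)})$.

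## 1 Introduction

In binary classification, a single picture describes fairness of error rates. Each group has an ROC curve, the curve determines the value of every decision problem on that group, and equalized odds is cheap when the curves are close [10].

With more classes there are two criteria. Write

$$C_a(y,j):=\mathbb P(\hat Y=j\mid Y=y,A=a),\qquad y,j\in[k],\ a\in[m].$$

*Equal opportunity*, or parity of true positive rates (TPRs), requires the diagonals of the $C_a$ to agree. *Equalized odds* requires the whole matrices to agree. An occupation classifier can satisfy the former while mistaking male surgeons for physicians and female surgeons for nurses.

The post-processing method of [2] achieves equal opportunity by working with the feasible region $D_a\subseteq[0,1]^k$ of TPR vectors on each group, whose upper boundary is the multi-class ROC surface. That paper argues that the criterion pushes the learner to make the regions $D_a$ alike, and it ends by pointing to the off-diagonal entries that the criterion leaves unconstrained. Algorithms for multi-class equalized odds have since been found [16, 7, 17]. They compute the optimum but do not say how much is lost by imposing the extra constraints.

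In this paper, we determine how much the regions $D_a$ reveal about the rest of the confusion matrix. A learner who has made equal opportunity cheap at all operating points has also made equalized odds cheap, and the number of classes enters only through its logarithm.

**Organization.** Section 2 gives the definitions. Section 3 constructs the fair classifier, Section 4 treats arbitrary decision rules, and Section 5 proves the lower bounds for equalized odds. Omitted proofs are in Appendices A and B.

### 1.1 Summary of Results

The *price* of a criterion is the smallest $\eta$ with the following property: every TPR vector available to some group can be given to all groups by a fair classifier, up to a loss of $\eta$ in each class. Let $\rho_{\rm TPR}$ be the price of exact TPR parity, and $\rho_{\rm EO}(\alpha)$ the price of equalized odds with tolerance $\alpha$ (Definitions 2.2 and 2.3).

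**Theorem 1.1.** *There is an absolute constant $C$ such that, for every problem with $k$ classes and $m$ groups, every $\gamma\in(0,\frac14]$ with $\gamma\ge\rho_{\rm TPR}\log_2k$, and every $\alpha\in(0,1]$,*

$$\rho_{\rm TPR}\ \le\ \rho_{\rm EO}(\alpha)\ \le\ \alpha+C\,\frac{m\gamma}{\alpha}\log^4\frac1\gamma .$$

*Conversely, for all $k\ge4$, $\epsilon>0$ and $\alpha\in(0,\frac1{40}]$, some two-group problem has*

$$\rho_{\rm TPR}\le\epsilon\qquad\text{and}\qquad\rho_{\rm EO}(\alpha)\ge\min\Big\{\frac1{20},\ \frac{\epsilon\ln k}{800\,\alpha}\Big\}.$$

Balancing loss against tolerance gives the rate $\sqrt{\epsilon\log k}$. In particular, for a fixed number of groups, a price of $\epsilon$ for equal opportunity guarantees that equalized odds is asymptotically free if and only if $\epsilon\log k\to0$.

The factor $m$ is also necessary (Proposition 5.3). It disappears when disparity and loss are averaged over the classes. In that case the classifier is explicit and solves no fairness constraints: it applies the same random *tilting*, or class-wise rescaling, to every group (Theorem 3.3).

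The second result shows that this good behavior is specific to utilities that depend on the TPRs. Let $d_{\rm LC}$ be the worst-case error with which an arbitrary decision rule on one group can be reproduced on another (Definition 4.1).

**Theorem 1.2.** *For $k\ge3$ and $\epsilon\in(0,\frac12]$, the supremum of $d_{\rm LC}$ over problems with $\rho_{\rm TPR}\le\epsilon$ is*

$$\Theta_k\Big(\big(\epsilon\ln\tfrac1\epsilon\big)^{1/(k-1)}\Big).$$

*The lower bound is attained by a test of one class against the rest.*

To see why the diagonal carries information about the other entries, let $T_j(\lambda)$ be the TPR of class $j$ when the likelihood ratios are tilted by $\lambda>0$. Let $\lambda^{y\to v}$ be $\lambda$ with its $y$-th weight raised to $v$. In the absence of ties, Fubini's theorem gives, for $y\ne j$,

$$C(y,j)=\lambda_j\int_{\lambda_y}^\infty\big(T_j(\lambda)-T_j(\lambda^{y\to v})\big)\frac{dv}{v^2}.$$

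This identity is too unstable to use directly. The $T_j$ are derivatives of the support function of $D_a$, and probing one class at a time amplifies errors by $1/\lambda_y$, which is $k$ for balanced classes. Our proof raises all the weights at once by heavy-tailed random amounts, and then separates their effects by analytic interpolation.

### 1.2 Related Work

**Multi-Class Fairness.** Multi-class versions of the criteria of [10] are compared in [15]. Post-processing by tilting appears in [1], and [2] obtains the optimal classifier under TPR parity. Optimal post-processing under equalized odds is studied in [16, 7, 17]. Theorem 1.1 bounds the optimum that these methods compute, using only the regions of [2].

**ROC Surfaces and Comparison of Experiments.** The case $\epsilon=0$ of our results is known. He and Frey [11] observe that a three-class ROC surface determines the laws of the likelihood ratios. For general $k$, the support function of $D_a$ is a stable tail dependence function, which determines its exponent measure [8, 14]. Continuity of this correspondence is shown in [3], and the volume under the surface is studied in [9]. We know of no earlier rate of stability for $k\ge3$, nor of any bound that is uniform in $k$. Theorem 1.2 belongs to the comparison theory of Blackwell and Le Cam [5, 13]. It is analogous to the stability estimates of Bourgain and Lindenstrauss for zonoids [6].

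**Techniques.** The exponent measure and the use of Fréchet weights come from extreme value theory [8]. Gaussian integration by parts for a perturbed argmax is standard [4]. The upper bound in Theorem 1.2 uses the integration by parts behind the Koksma–Hlawka inequality [12].

## 2 Preliminaries

A problem is a joint law of an input $X$, a group $A\in[m]$ and a class $Y\in[k]$, with $k\ge2$. Classifiers may be randomized and may depend on $A$. To study the post-processing of a given score, take $X$ to be that score.

**Assumption 2.1.** $\mathbb P(A=a,Y=y)>0$ for all $a,y$.

We write $C_a(y)$ for the $y$-th row of $C_a$, $\mathrm{TPR}_a$ for its diagonal, and $D_a$ for the set of achievable diagonals. The achievable matrices form a convex compact set, by weak-$*$ compactness of the randomized rules, and so does $D_a$. The probability simplex is $\Delta_k$. Inequalities and the maximum $\vee$ of vectors are taken coordinatewise.

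Let $\mathbb E_a$ denote expectation given $A=a$. On group $a$, define the likelihood ratios

$$L_y:=\frac{\mathbb P(Y=y\mid X,A=a)}{\mathbb P(Y=y\mid A=a)},\qquad\text{so that }\ \mathbb E_aL_y=1 .$$

A classifier that outputs $j$ with probability $g_j$ has $C_a(y,j)=\mathbb E_a[L_yg_j]$. With $M_w(z):=\max_yw_yz_y$, the support function of $D_a$ is therefore

$$V_a(w):=\max_{t\in D_a}\langle w,t\rangle=\mathbb E_aM_w(L),\qquad w\in\mathbb R^k.\tag{1}$$

If $\phi$ is positively homogeneous of degree one, $\mathbb E_a\phi(L)$ can be computed by integrating $\phi$ of the class-conditional densities against any dominating measure. We do this in the examples.

**Definition 2.2** (Approximate Equalized Odds). A classifier satisfies $\alpha$-equalized odds if

$$\Delta_{\rm EO}:=\max_{a,a',y}\|C_a(y)-C_{a'}(y)\|_2\le\alpha .$$

The usual definition [16] uses the $\ell_\infty$ norm and is weaker. Both parts of Theorem 1.1 hold under either definition.

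**Definition 2.3** (Price). The price of a set of classifiers is the infimum of $\eta\ge0$ such that, for every $t\in\bigcup_aD_a$, some classifier in the set has $\mathrm{TPR}_a\ge t-\eta\mathbf 1$ for all $a$. We write $\rho_{\rm TPR}$ for the price of exact TPR parity and $\rho_{\rm EO}(\alpha)$ for that of $\alpha$-equalized odds.

Consider any utility that is a weighted average of the TPRs, such as accuracy. Its optimum under $\alpha$-equalized odds is at least its optimum under TPR parity minus $\rho_{\rm EO}(\alpha)$.

## 3 Equalized Odds via Random Tilting

### 3.1 What the Feasible Regions Measure

The price of equal opportunity is the largest gap in Bayes accuracy between two groups under a common class prior.

**Proposition 3.1.** *We have $\rho_{\rm TPR}=\max_{a,a'}\max_{w\in\Delta_k}|V_a(w)-V_{a'}(w)|$, and no set of classifiers has a smaller price.*

Define a measure $\nu_a$ on $\mathbb R^k_{\ge0}$ by

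$$\int\Phi\,d\nu_a:=\mathbb E_a\int_0^\infty\Phi(L/u)\,du .$$

Fix two groups, write $\nu:=\nu_a-\nu_{a'}$, and suppose $\rho_{\rm TPR}\le\epsilon$. We only use $\nu$ on sets where both measures are finite. By Eq. (1) and Proposition 3.1, for all $w\ge0$,

$$\nu_a(M_w>1)=V_a(w)\le\|w\|_1,\qquad|\nu(M_w>1)|\le\epsilon\|w\|_1.\tag{2}$$

For the rest of Section 3, fix $\gamma\in(0,\frac14]$ with $\gamma\ge\epsilon\log_2k$, and put

$$N:=\lceil\log_2(1/\gamma)\rceil\ge2,\qquad\ell:=\sqrt{2N}.$$

Then $\epsilon\le\gamma$ and $e^{-\ell^2/2}\le2^{-N}\le\gamma$.

Equation (2) concerns maxima of the coordinates, whereas confusion matrices involve their sums. The next lemma passes from maxima to sums, and it is the only place where $\log k$ enters.

**Lemma 3.2.** *Let $0\le w\le w'$, $K\ge\max\{1,\|w'\|_1\}$ and $\Omega=\{M_w\le1<M_{w'}\}$. If $b\ge0$, $\|b\|_1\le1$ and $|c_y|\le b_y$ for all $y$, then*

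$$\Big|\int_\Omega\langle c,z\rangle e^{-\langle b,z\rangle}\,d\nu(z)\Big|\le24K\gamma N^2 .$$

*Proof.* By Eq. (2), $\Omega$ has measure at most $K$ under each of $\nu_a$ and $\nu_{a'}$.

We first bound a Laplace transform. Let $b'\ge0$ with $\|b'\|_1\le2$. Take independent standard exponentials $E_y$ and set $W_y=\min\{1/\gamma,\ b'_y/E_y\}$. Then

$$\mathbb P(M_W(z)\le1)=\exp\Big(-\sum_{y:\,z_y>\gamma}b'_yz_y\Big),$$

which is within $2\gamma$ of $e^{-\langle b',z\rangle}$. Since $\mathbb P(b'_y/E_y>v)\le b'_y/v$,

$$\epsilon\,\mathbb E\|W\|_1\le\epsilon\int_0^{1/\gamma}\min\{k,2/v\}\,dv=\epsilon\Big(2+2\ln\frac{k}{2\gamma}\Big)\le4\gamma N .$$

For fixed $W$, the set $\Omega\cap\{M_W\le1\}$ is the difference of the nested sets $\{M_{w'\vee W}>1\}$ and $\{M_{w\vee W}>1\}$. By Eq. (2), its $\nu$-measure is at most $2\epsilon(K+\|W\|_1)$ in absolute value. Averaging over $W$ gives

$$\Big|\int_\Omega e^{-\langle b',z\rangle}d\nu\Big|\le2K\gamma+8\gamma N+4K\gamma\le11K\gamma N.\tag{3}$$

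Now let $f(\theta)=\int_\Omega e^{-\langle b+\theta c,z\rangle}d\nu$. This function is holomorphic and bounded by $2K$ on the open unit disc, so its Taylor coefficients are at most $2K$ in modulus. For real $\theta\in[-1,1]$, Eq. (3) applies with $b'=b+\theta c$. Hence the Taylor polynomial $p$ of degree $N$ satisfies

$$|p|\le11K\gamma N+2K2^{-N}\le12K\gamma N\qquad\text{on }[-\tfrac12,\tfrac12].$$

Bernstein's inequality states that a real polynomial of degree at most $N$ has $|p'(0)|\le2N\max_{[-1/2,1/2]}|p|$. The integral in the statement equals $-f'(0)=-p'(0)$. $\square$

### 3.2 Deriving the Fair Classifier

**Step 1** (Fairness on Average over Classes). Let $\lambda\in\Delta_k$ weight the TPRs in the utility, and let $\pi\in\Delta_k$ weight the classes in the disparity. Algorithm 1 perturbs the optimal tilting $\lambda$. It adds more noise where the attainable utility $M_\lambda(L)$ is small compared with $\langle\pi,L\rangle$. Noise is cheap on those inputs, and they are the ones about which the ROC surface says least.

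---

**Algorithm 1** Random Tilting

**Input:** $\lambda,\pi\in\Delta_k$, an integer $0\le n<N$, and the individual's likelihood ratios $L$.

1. If $M_\lambda(L)=0$, go to Line 6.
2. Draw $U$ uniformly from $(0,1)$, and set $z=e^UL/M_\lambda(L)$.
3. Draw $E$ with $\mathbb P(E>s)=G(s):=2e^{-s/2}-e^{-s}$. Let $i\ge0$ be the least integer with $2^iE>\langle\pi,z\rangle$. If $i>n$, go to Line 6.
4. Draw $\zeta\sim\mathcal N(0,I_k)$, and set $w_y=\lambda_ye^{\sigma_i\zeta_y}$, where $\sigma_i:=2^{i-n}/\ell$.
5. If $e^{-1}<M_w(z)<e^2$, **return** $\arg\max_yw_yL_y$.
6. **Return** a uniformly random class.

---

**Theorem 3.3.** *For all groups $a,a'$, Algorithm 1 satisfies*

$$\langle\lambda,\mathrm{TPR}_a\rangle\ge V_a(\lambda)-7\cdot2^{-n}-9\gamma,\qquad\sum_y\pi_y\|C_a(y)-C_{a'}(y)\|_2\le10^4\,2^n\gamma N^4 .$$

The product of the loss and disparity bounds is $O(\gamma N^4)$ for every $n$, whatever the number of groups and however rare the classes are.

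**Step 2** (Fairness in Every Class). Mixing over $\lambda$ and $\pi$ turns these averages into maxima.

*Proof of the first part of Theorem 1.1.* The left inequality is part of Proposition 3.1. For the right one, take $\epsilon=\rho_{\rm TPR}$ and $B=10^4\gamma N^4$. If $2mB>\alpha$, the claimed bound exceeds one for a suitable $C$, and a constant classifier suffices.

Otherwise let $n\ge0$ be the largest integer with $2m2^nB\le\alpha$. Then $n<N$, because $2^N\gamma\ge1$. Moreover $\eta:=7\cdot2^{-n}+9\gamma=O(mB/\alpha)$.

Let $t\in D_{a_0}$. On the convex set of finite mixtures of instances of Algorithm 1, consider the $2k$ convex functions

$$\frac{t_y-C_{a_0}(y,y)}{\eta},\qquad\frac2\alpha\sum_a\|C_a(y)-C_{a_0}(y)\|_2,\qquad y\in[k].$$

Any convex combination of them has weights $(\theta\lambda,(1-\theta)\pi)$ with $\lambda,\pi\in\Delta_k$ and $\theta\in[0,1]$. By Theorem 3.3 and $\langle\lambda,t\rangle\le V_{a_0}(\lambda)$, the instance with parameters $(\lambda,\pi,n)$ makes this combination at most $1$.

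By the minimax theorem, the infimum of the maximum of the $2k$ functions is at most $1$. So some mixture makes all of them at most $2$. By the triangle inequality, this mixture has $\Delta_{\rm EO}\le\alpha$, and it has $\mathrm{TPR}_a\ge t-(2\eta+\alpha)\mathbf 1$ for every $a$. $\square$

## 4 Arbitrary Decision Rules

A decision maker may assign different costs to different errors, or may choose among actions other than class labels. The relevant quantity is then Le Cam's distance [13].

**Definition 4.1.** For a randomized rule with finitely many actions, let $C_a(y)$ be the law of the action given $A=a$ and $Y=y$. Set

$$d_{\rm LC}:=\max_{a,a'}\ \sup_{\text{rules on }a}\ \min_{\text{rules on }a'}\ \max_y\|C_a(y)-C_{a'}(y)\|_1,$$

where the two rules have the same action set.

With two classes, the value function of any decision problem is a mixture of the functions $M_w$ plus a linear term. With three or more classes, an optimal rule can have a decision boundary in a direction that no tilting uses.

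The proof of Theorem 1.2, in Appendix B, measures how much the groups can differ near such a boundary. A discrepancy of constant mass in a slab of width $r$ can change the value of the decision by order $r$, while moving the ROC surface by only order $r^{k-1}/\ln(1/r)$. The upper bound shows that nothing worse can happen. Thus the stability exponent is $1/(k-1)$ for general decisions, although it stays at $1/2$ for TPR-based utilities as $k$ grows.

## 5 Lower Bounds

Throughout this section, $\xi$ is a uniform sign and $U$ is an independent uniform variable on $[-\frac14,\frac14]$. The examples use two classes that respond to $\xi$ in opposite directions, and these directions are exchanged between the groups. The ROC surface hardly registers the exchange.

**Lemma 5.1.** *For $\omega\in[0,\frac14]$, $\theta_+,\theta_-,v,v'\ge0$ and $s=\pm1$, let*

$$J_s=\mathbb E\max\{\theta_\xi,\ v(1+U+s\omega\xi),\ v'(1+U-s\omega\xi)\}.$$

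*Then $|J_+-J_-|\le2\omega|\theta_+-\theta_-|$. If $\frac32\max\{v,v'\}\le\min\{\theta_+,\theta_-\}$, then $J_+=J_-$.*

*Proof.* For $\theta>0$ and $|x|\le\frac14$, the derivative in $\theta$ of $\mathbb E\max\{\theta,v(1+U+x),v'(1+U-x)\}$ is

$$F(\theta,x)=\mathbb P\big(U<\min\{\theta/v-1-x,\ \theta/v'-1+x\}\big),$$

with $\theta/0=\infty$. This is $2$-Lipschitz in $x$. The first claim follows from

$$J_+-J_-=\frac12\int_{\theta_-}^{\theta_+}\big(F(\theta,\omega)-F(\theta,-\omega)\big)\,d\theta .$$

Under the condition of the second claim, the maximum always equals $\theta_\xi$. $\square$

The next theorem implies the second part of Theorem 1.1. It also shows that the tradeoff in Theorem 3.3 is optimal up to a factor $O(N^4)$.

**Theorem 5.2.** *Let $k\ge4$, $\epsilon>0$ and $0<\alpha\le\frac1{40}$. There is a problem with two equally likely groups and a common class prior $\pi$ such that $\rho_{\rm TPR}\le\epsilon$ and the Bayes classifier has exact TPR parity. Yet every classifier with*

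$$\sum_y\pi_y\|C_+(y)-C_-(y)\|_\infty\le\alpha$$

*has accuracy below the Bayes accuracy by at least $\min\{\frac1{20},\frac{\epsilon\ln k}{800\alpha}\}$.*

*Proof.* Split the classes $3,\dots,k$ into families $I$ and $I'$ of sizes $\lfloor k/2\rfloor-1$ and $\lceil k/2\rceil-1$. Let $H_n$ be the $n$-th harmonic number and $H=H_{|I|}$, so that $H\ge\frac12\ln k$. Put

$$\omega=10\alpha,\qquad\delta=\min\Big\{\frac14,\frac{\epsilon H}{80\alpha}\Big\}.$$

Rank each family uniformly at random, independently of $(\xi,U)$. If class $y$ has rank $R_y$ in a family of size $n$, set $Z_y=n/(H_nR_y)$. Then $\mathbb EZ_y=1$, the $Z_y$ average to one within each family, and

$$\mathbb P(Z_y>x)\le\frac1{Hx}.\tag{4}$$

The input consists of $\xi$, $U$ and the rankings. With respect to their joint law, the class-conditional densities on group $s=\pm1$ are as follows.

| Class | Density | Prior |
|---|---|---|
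| $1$ | $1+\delta\xi$ | $0.4$ |
| $2$ | $1-\delta\xi$ | $0.4$ |
| $y\in I$ | $Z_y(1+U+s\omega\xi)$ | $0.1/\lvert I\rvert$ |
| $y\in I'$ | $Z_y(1+U-s\omega\xi)$ | $0.1/\lvert I'\rvert$ |

*Price of TPR parity.* Fix $w\in\Delta_k$ and let $\mu=\max\{w_1,w_2\}$. Conditionally on the rankings, apply Lemma 5.1 with

$$\theta_\xi=\max\{w_1(1+\delta\xi),w_2(1-\delta\xi)\},\qquad v=\max_{y\in I}w_yZ_y,\qquad v'=\max_{y\in I'}w_yZ_y .$$

We have $|\theta_+-\theta_-|\le2\delta\mu$ and $\theta_\pm\ge\frac34\mu$. By Eq. (4) and a union bound,

$$|V_+(w)-V_-(w)|\le4\omega\delta\mu\;\mathbb P\big(\max\{v,v'\}>\mu/2\big)\le\frac{8\omega\delta}{H}\le\epsilon .$$

Proposition 3.1 gives $\rho_{\rm TPR}\le\epsilon$.

*Price of equalized odds.* For $y\ge3$, prior times density is at most $0.15$. So the Bayes classifier outputs $1$ if $\xi=1$ and $2$ otherwise. It has TPR parity and accuracy $0.4(1+\delta)$.

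Let another classifier output $j$ with probability $g^s_j$ on group $s$, and put $\kappa^s_j=\mathbb E[\xi g_j^s]$. Since the $Z_y$ average to one,

$$\sum_{y\in I}\pi_yC_s(y,j)-\sum_{y\in I'}\pi_yC_s(y,j)=0.2\,s\omega\kappa_j^s .$$

The disparity constraint therefore forces $|\kappa_j^++\kappa_j^-|\le5\alpha/\omega=\frac12$. The accuracy on group $s$ is at most $0.4+0.4\delta(\kappa_1^s-\kappa_2^s)$. Its average over the groups is thus at most $0.4+0.2\delta$, which is a loss of at least $0.2\delta$. $\square$

Two further examples show that neither the factor $m$ nor the Euclidean norm can be improved.

**Proposition 5.3.** *For $m\ge2$ and $0<\alpha\le\frac1{16m}$, some problem with $m$ groups and $4m-2$ classes has $\rho_{\rm TPR}\le\epsilon:=128\alpha^2$ and $\rho_{\rm EO}(\alpha)\ge(m-1)\alpha=\frac{(m-1)\epsilon}{128\alpha}$.*

*Proof.* Put $r=m-1$ and $\omega=4\alpha$. The input is $(\xi,U,R)$, with $R$ independent and uniform on $[r]$. Classes $1$ and $2$ have densities $1\pm r\omega\xi$. For each $i\in[r]$, there are four classes supported on $\{R=i\}$, where they have densities

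$$r(1\pm\omega\xi)\qquad\text{and}\qquad r(1+U\pm s\omega\xi).$$

Here $s=-1$ on group $i$ and $s=1$ on all other groups.

Groups $i$ and $m$ differ only on $\{R=i\}$. For $w\in\Delta_k$, Lemma 5.1 applies there with $|\theta_+-\theta_-|\le2r\omega$, and gives $|V_i(w)-V_m(w)|\le4\omega^2$. Hence $\rho_{\rm TPR}\le8\omega^2=\epsilon$.

Suppose $\Delta_{\rm EO}\le\alpha$. Fix $i$ and $j$, and let $\kappa^a=\mathbb E[\xi g^a_j\mid R=i]$. The first pair of classes on $\{R=i\}$ forces $|\kappa^m-\kappa^i|\le\frac14$, and the second forces $|\kappa^m+\kappa^i|\le\frac14$. So $|\kappa^m|\le\frac14$. The TPRs of classes $1$ and $2$ on group $m$ then sum to at most $1+r\omega/2$, while $1+r\omega$ is feasible. One of these classes loses at least $r\omega/4=r\alpha$. $\square$

**Proposition 5.4.** *If $k\ge4$ is a power of two, some two-group problem has $\rho_{\rm TPR}\le2/\sqrt k$ and a point $t\in D_+\cap D_-$ with the following property. Every classifier with $\mathrm{TPR}_\pm\ge t-\frac14\mathbf 1$ has $\max_y\|C_+(y)-C_-(y)\|_1\ge1$.*

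In $\ell_p$ this disparity is at least $k^{1/p-1}$. So Theorem 1.1 fails if $\ell_2$ is replaced by $\ell_p$ for any $p<2$.

*Proof.* Let $n=k/2$. Let $Q$ be the Kronecker product of a Hadamard matrix of order $n/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Its rows and columns sum to zero, and its operator norm is $\sqrt{2n}$. There is one class for each row and one for each column. On group $s$, the input is a uniformly random cell of the class's row or column in which $Q$ equals $s$.

Give the rows weights $w\ge0$ and the columns weights $w'\ge0$, with total weight one. Using the zero sums,

$$V_+-V_-=\frac2n\sum_{j,y}Q_{jy}\max\{w_j,w'_y\}=-\frac2n\int_0^\infty\mathbf 1_{\{w>u\}}^\top Q\,\mathbf 1_{\{w'>u\}}\,du .$$

The integrand is at most $\sqrt{2n}\,(|\{w>u\}|+|\{w'>u\}|)/2$ in absolute value. Hence $\rho_{\rm TPR}\le\sqrt{2/n}=2/\sqrt k$.

Let $t$ be the TPR vector of the classifier that outputs the row of its input. The row classes and the column classes have the same average law. So, for a classifier as in the statement, the output on group $s$ lies in $\{j:Q_{jy}=s\}$ with probability at least $\frac34$ on average over column classes $y$. These sets are disjoint for $s=\pm1$, which gives the claim. $\square$

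## 6 Conclusions and Limitations

Taken over all operating points, the diagonal of the confusion matrix controls the other entries. The price of equalized odds is at most about $\sqrt{\epsilon\log k}$ when that of equal opportunity is $\epsilon$. For arbitrary decisions, the exact order is $(\epsilon\log\frac1\epsilon)^{1/(k-1)}$.

The hypothesis concerns the whole feasible region. Theorem 5.2 shows that TPR parity of the Bayes classifier alone is not enough. The results are population statements, and the constants are too large to give useful numerical certificates on current benchmarks.

Some gaps remain in Theorem 1.1. For two groups and $\alpha\le\sqrt\gamma$, its bounds differ by the factor $\log^4(1/\gamma)$. The factors $m$ and $\log k$ are shown to be necessary separately, but not as a product. The lower bound needs four classes, so a better rate may hold for three.

## A Omitted Proofs for Section 3

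*Proof of Proposition 3.1.* Call the maximum $\epsilon$. Suppose every $t\in D_a$ is dominated, up to $\eta\mathbf 1$, by a point of $D_{a'}$. Then $V_{a'}\ge V_a-\eta$ on $\Delta_k$. So every price is at least $\epsilon$.

Conversely, let $t\in D_{a_0}$. For each $a$, the minimax theorem gives

$$\max_{t'\in D_a}\min_y(t'_y-t_y)=\min_{w\in\Delta_k}\big(V_a(w)-\langle w,t\rangle\big)\ge-\epsilon .$$

Thus $s:=(t-\epsilon\mathbf 1)_+$ is dominated by a point of every $D_a$. If $\|s\|_1\le1$, output a random class from a distribution that dominates $s$. This classifier has TPR parity.

If $\|s\|_1>1$, we show that $s\in D_a$ for all $a$ by checking $V_a(w)\ge\langle w,s\rangle$ for all $w\in\mathbb R^k$. If some $w_y\ge0$, Eq. (1) gives

$$V_a(w)=V_a(w_+)\ge\langle w_+,s\rangle\ge\langle w,s\rangle .$$

If all $w_y<0$, the constant classifiers give $V_a(w)\ge\max_yw_y\ge\langle w,s\rangle$. $\square$

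*Proof of Theorem 3.3.* For $i\le n$ we have $\sigma_i\ell\le1$ and $\sigma_i\le\frac12$.

**Utility.** Fix $L$ with $M:=M_\lambda(L)>0$; no utility is lost when $M=0$. Let $j^*$ attain the maximum $M$, and let $J$ be the output. Given $U$ and a level $i\le n$, call $\zeta$ *bad* if either of the following holds:

- $\zeta_{j^*}<-\ell$;
- some $j$ has both $\zeta_j>\ell$ and $w_jL_j\ge M/e$.

The Chernoff bound gives $\mathbb E[e^{\sigma_i\zeta_j};\,\zeta_j>\ell]\le e^{\sigma_i\ell-\ell^2/2}\le e\gamma$. By Markov's inequality,

$$\mathbb P(\text{bad})\le\gamma+\sum_j\frac{e\lambda_jL_j}{M}\,e\gamma\le\frac{9\gamma\langle\lambda,L\rangle}{M}.$$

Suppose $\zeta$ is not bad. Then $M_w(L)\ge Me^{-\sigma_i\ell}\ge M/e$, so the class maximizing $w_jL_j$ has $\zeta_j\le\ell$. It follows that $M_w(L)\le eM$. The test on Line 5 therefore succeeds, and

$$\lambda_JL_J\ge Me^{-2\sigma_i\ell}\ge M(1-2^{1+i-n}).$$

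The outer inequality holds trivially when $i>n$.

By Line 3, $2^i\le1+2e^U\langle\pi,L\rangle/(ME)$. Also $\mathbb Ee^U=e-1$, and

$$\mathbb E[1/E]=\int_0^\infty(e^{-s/2}-e^{-s})\frac{ds}s=\ln2 .$$

Combining these bounds,

$$M-\mathbb E[\lambda_JL_J\mid L]\le2^{1-n}\big(M+2.4\langle\pi,L\rangle\big)+9\gamma\langle\lambda,L\rangle .$$

Applying $\mathbb E_a$ proves the first claim, since $\mathbb E_aL_y=1$ and $\mathbb E_aM=V_a(\lambda)\le1$.

**Disparity.** Let $\tilde C_a(y,j)$ be the part of $C_a(y,j)$ that comes from Line 5. Line 6 spreads the remaining mass uniformly. So $C_a(y)-C_{a'}(y)$ is the orthogonal projection of $\tilde C_a(y)-\tilde C_{a'}(y)$ onto the vectors with sum zero. It therefore suffices to bound

$$\Gamma:=\sum_y\pi_y\langle v_y,\tilde C_a(y)-\tilde C_{a'}(y)\rangle$$

for arbitrary Euclidean unit vectors $v_y$.

We express each random step of the algorithm in terms of $\nu_a$. On Line 2, $z=L/u$, where $u$ has density $1/u$ on $(M/e,M)$. Let $\Omega_0=\{1<M_\lambda\le e\}$. Then for bounded measurable $\Phi$,

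$$\mathbb E_a[L_y\Phi(z);\,M>0]=\int_{\Omega_0}z_y\Phi(z)\,d\nu_a,\qquad\text{and in particular}\quad\int_{\Omega_0}z_y\,d\nu_a\le1.\tag{5}$$

Line 3 selects level $i$ with probability $\chi_i(\langle\pi,z\rangle)$, where $\chi_0=G$ and $\chi_i(s)=G(2^{-i}s)-G(2^{1-i}s)$ for $i\ge1$. Each $\chi_i$ is a linear combination of functions $e^{-\tau s}$ with $\tau\in[2^{-i-1},1]$. The absolute values of the coefficients sum to at most $6$.

For Lines 4 and 5, fix $z\in\Omega_0$. As a function of $\zeta$, the quantity

$$2-\int_{-1}^2\mathbf 1[M_w(z)\le e^x]\,dx$$

is $\ln M_w(z)$ clipped to $[-1,2]$. It is Lipschitz. Almost everywhere, its $j$-th partial derivative is $\sigma_i$ times the indicator that Line 5 returns $j$. Gaussian integration by parts gives

$$\mathbb P(\text{Line 5 returns }j\mid z,i)=-\frac1{\sigma_i}\int_{-1}^2\mathbb E_\zeta\big[\zeta_j\mathbf 1[M_w(z)\le e^x]\big]\,dx .$$

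Put $\beta_y=\langle v_y,\zeta\rangle$, which is standard normal, and $\Omega=\Omega_0\cap\{M_w\le e^x\}$. By Eq. (5), which also justifies the use of Fubini's theorem,

$$\Gamma=-\sum_{i=0}^n\frac1{\sigma_i}\int_{-1}^2\mathbb E_\zeta\Big[\int_\Omega\sum_y\pi_y\beta_yz_y\;\chi_i(\langle\pi,z\rangle)\,d\nu(z)\Big]dx.\tag{6}$$

We bound the expectation in Eq. (6) by splitting $\beta_y$ into $\beta'_y=\beta_y\mathbf 1[|\beta_y|\le\ell]$ and a remainder. We have $\mathbb E[|\beta_y|;\,|\beta_y|>\ell]\le e^{-\ell^2/2}\le\gamma$ and $0\le\chi_i\le1$. By Eq. (5), the remainder contributes at most $2\gamma$.

For the truncated part, observe that $\Omega$ has the form required by Lemma 3.2, with the two weight vectors

$$(\lambda/e)\vee e^{-x}w\ \le\ \lambda\vee e^{-x}w .$$

We may take $K=1+e\|w\|_1$, and then $\mathbb E_\zeta K\le1+e^{9/8}<5$. For each exponential $e^{-\tau s}$ in $\chi_i$, apply the lemma with $b=\tau\pi$ and $c_y=\tau\pi_y\beta'_y/\ell$. The truncated part contributes at most

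$$6\cdot2^{i+1}\ell\cdot24\cdot5\,\gamma N^2=1440\cdot2^i\ell\gamma N^2 .$$

Finally, $1/\sigma_i=2^{n-i}\ell$, $\ell^2=2N$, and there are at most $N$ levels. Hence

$$|\Gamma|\le N\cdot3\cdot1441\cdot2^n\cdot2N\cdot\gamma N^2\le10^4\,2^n\gamma N^4 .\qquad\square$$

## B Omitted Proofs for Section 4

In this appendix, implied constants depend only on $k$. For a set $I$ of coordinates, $\partial_I:=\prod_{j\in I}\partial_j$.

*Proof of the upper bound in Theorem 1.2.* Fix a rule on group $a$. By norm duality and the minimax theorem,

$$\min_{C_{a'}}\max_y\|C_a(y)-C_{a'}(y)\|_1=\max_u\Big(\langle u,C_a\rangle-\max_{C_{a'}}\langle u,C_{a'}\rangle\Big)\le\max_u\,(\mathbb E_a-\mathbb E_{a'})\phi_u(L).$$

Here $u$ ranges over matrices with $\sum_y\max_j|u_{yj}|\le1$, and $\phi_u(z)=\max_j\sum_yu_{yj}z_y$. Fix such a function $\phi=\phi_u$. It is convex and homogeneous on $\mathbb R^k$, and $1$-Lipschitz in each coordinate.

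*Localization.* Fix a smooth function $\chi^0$ that equals $1$ on $[0,1]^k$ and vanishes when some coordinate is at least $2$. Set $\chi(z)=(\chi^0(z/2)-\chi^0(z))/\ln2$. Frullani's integral gives $\int_0^\infty\chi(L/u)\,du/u=1$ for every nonzero $L\ge0$. Therefore

$$(\mathbb E_a-\mathbb E_{a'})\phi(L)=\int\chi\phi\,d\nu .$$

Let $r\in(0,1]$, and let $\kappa$ be a fixed smooth probability density rescaled to have support in $[-r,r]^k$. Put $\tilde\phi=\phi*\kappa$ and $\Phi=\chi\cdot(\tilde\phi*\kappa)$.

On the nonnegative orthant, $\Phi(z\vee r\mathbf 1)$ and $\chi(z)\phi(z)$ differ by $O(r)$, and both vanish unless $1<\max_yz_y<4$. By Eq. (2), this set has measure at most $k$ under each of $\nu_a$ and $\nu_{a'}$. So replacing one function by the other changes the integral by $O(r)$.

*Integration by parts.* For $z\ge0$,

$$\Phi(z\vee r\mathbf 1)=(-1)^k\int_{[r,4]^k}\mathbf 1[z\le x]\,\partial_{[k]}\Phi(x)\,dx .$$

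Taking $z=0$ shows that $\partial_{[k]}\Phi$ integrates to zero over $[r,4]^k$. We may thus replace $\mathbf 1[z\le x]$ by $-\mathbf 1[M_{1/x}(z)>1]$, where $1/x$ is taken coordinatewise. Equation (2) then gives

$$\Big|\int\Phi(z\vee r\mathbf 1)\,d\nu\Big|\le\epsilon\sum_j\int_{[r,4]^k}\frac{|\partial_{[k]}\Phi(x)|}{x_j}\,dx.\tag{7}$$

*Derivative bounds.* We claim that $|\partial_{[k]}\Phi|$ has integral $O(r^{2-k})$ over each slice of $[r,4]^k$ on which $x_j$ is fixed. By the product rule, it suffices to show this for $\partial_I(\tilde\phi*\kappa)$, for every $I\subseteq[k]$.

If $|I|\le k-1$, the Lipschitz property gives the pointwise bound $O(r^{2-k})$. If $I=[k]$, choose distinct $i,l\ne j$, which is possible because $k\ge3$. Convexity gives

$$|\partial_i\partial_l\tilde\phi|\le\partial_i^2\tilde\phi+\partial_l^2\tilde\phi .$$

Each term on the right has integral at most $2$ along any line in its own direction. Hence $|\partial_i\partial_l\tilde\phi|$ has integral $O(1)$ on every slice of $[-1,5]^k$ with $x_j$ fixed. The other $k-2$ derivatives can be placed on $\kappa$, which gives a kernel of $L^1$ norm $O(r^{2-k})$. This proves the claim.

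Integrating over $x_j$ in Eq. (7), we obtain

$$d_{\rm LC}=O\big(r+\epsilon\,r^{2-k}\ln(4/r)\big).$$

Take $r=(\epsilon\ln\frac1\epsilon)^{1/(k-1)}$. $\square$

*Proof of the lower bound in Theorem 1.2.* Let $d=k-1\ge2$, $r\in(0,\frac12]$ and $n=\lfloor\log_2(1/r)\rfloor$. Fix a smooth probability density $b_0$ supported in $(\frac12,1)$. Fix also a smooth $\psi$ supported in $(-1,1)$ with $\psi^{(d-2)}(0)=1$. The probability density

$$b_1(x)=\frac1n\sum_{i=0}^{n-1}2^ib_0(2^ix)$$

satisfies $b_1(x)=O(1/(nx))$ and $\|b_1'\|_1=O(1/r)$. For $z\in\mathbb R^d$, define

$$b(z)=b_1(z_1)\prod_{j=2}^{d-1}b_0(z_j),\qquad S(z)=\sum_{j=1}^dz_j-d,\qquad F(z)=r^{d-1}\,b(z)\,\psi(S(z)/r).$$

The function $F$ is smooth, with compact support in $(0,k)^d$. Let

$$p:=\partial_{[d]}F=\sum_{I\subseteq[d-1]}r^{|I|-1}\,\partial_Ib\cdot\psi^{(d-|I|)}(S/r).\tag{8}$$

Changing variables from $z_d$ to $S$ shows that $\|p\|_1=O(1)$. Since $d\ge2$, we also have $\int p=\int z_jp=0$ for every $j$.

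*The two groups.* Write $z_k:=1$, and let $p^+$ and $p^-$ be the positive and negative parts of $p$. On group $\pm$, give class $y$ the density $c\,z_yp^\pm(z)$, where the constant $c=c_k>0$ makes all these masses at most one. Put the remaining mass of class $y$ on a separate symbol that reveals $y$. This remaining mass is the same on both groups. Hence, for continuous homogeneous $\phi$,

$$(\mathbb E_+-\mathbb E_-)\phi(L)=c\int\phi(z_1,\dots,z_d,1)\,p(z)\,dz .$$

*The ROC surfaces are close.* We have $\int_{z\le x}p=F(x)$. So for $w>0$,

$$V_+(w)-V_-(w)=-c\int_{w_k}^\infty F(u/w_1,\dots,u/w_d)\,du .$$

The integrand is $O(r^{d-1}w_1/(nu))$, and it vanishes unless $u\sum_{j\le d}1/w_j\in[d-r,d+r]$. The integral is therefore $O(r^dw_1/n)$. By continuity and Proposition 3.1,

$$\rho_{\rm TPR}=O\big(r^{k-1}/\ln(1/r)\big).$$

*One test separates the groups.* Consider rules with the two actions "accept" and "reject". On group $a$, the largest value of

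$$\sum_{y<k}C_a(y,\text{accept})-d\,C_a(k,\text{accept})$$

is $\mathbb E_a(\sum_{y<k}L_y-dL_k)_+$. The difference of these values between the groups is $c\int S_+\,p$. In Eq. (8), the terms with $I\ne\emptyset$ contribute nothing to this integral, because $\partial_Ib$ integrates to zero over $z_1,\dots,z_{d-1}$. Hence the difference equals

$$c\,r\int_0^\infty s\,\psi^{(d)}(s)\,ds=c\,r\,\psi^{(d-2)}(0)=c\,r .$$

So every rule on group $-$ differs from the optimal rule on group $+$ by at least $cr/(2d)$ in the acceptance probability of some class. Thus $d_{\rm LC}=\Omega(r)$.

Finally take $r=c'(\epsilon\ln\frac1\epsilon)^{1/(k-1)}$, with $c'=c'_k>0$ small. Since $\epsilon\ln\frac1\epsilon\le\sqrt\epsilon$, we have $\ln(1/r)=\Omega(\ln(1/\epsilon))$, and so $\rho_{\rm TPR}\le\epsilon$. $\square$
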